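# The worst-case $\mathbb L^p$ risk of a function class with given entropy in Gaussian white noise models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a bounded function under $\mathbb L^p$ risk in a Gaussian white noise model with known noise profile $v>0$, assuming only that $1/v\in\mathbb L^2$. We determine, up to constants, the largest minimax risk among all classes, convex or not, whose entropy numbers in $\mathbb L^q$, $q\ge p$, obey a given bound. If $q>p$ and the bound is doubling, this risk is an explicit integral of the decreasing rearrangement of $v$. We deduce a necessary and sufficient condition on $v$ for the rate $n^{-s/(2s+1)}$ to be attainable over every class with entropy $O(\delta^{-1/s})$. For constant $v$ and sup-norm entropy the condition is $p<2+1/s$. For $q>p$, and given a bound on $\|f\|_\infty$, adaptation to $s$ costs no logarithm. We also characterize the maxisets of randomized procedures, and extend the integral formula, for sup-norm entropy, to regression with unknown design.

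**Keywords:** minimax risk, metric entropy, heteroscedastic noise, rearrangement, maxiset.

**AMS Subject Classification:** 62G05, 62G20, 62C20, 41A46.

## 1 Introduction

Suppose that we observe the process
$$dY_t=\frac{f(t)}{v(t)}\,dt+\frac1{\sqrt n}\,dW_t,\qquad t\in[0,1].\tag{1}$$
Here $W$ is a Brownian motion, $f$ is unknown and bounded, and $v:[0,1]\to(0,\infty)$ is known, with $1/v\in\mathbb L^2$. A *class* is any nonempty set $\mathcal F\subset\mathbb L^\infty$. For $1\le p<\infty$, its minimax risk is
$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_p^p .$$
For $s>0$ we write $\alpha=s/(2s+1)$.

Chesneau (2005) proved that a Besov ball $B_{s,\pi,r}(L)$ with $\pi\ge p$ keeps the usual risk $n^{-\alpha p}$ when $v\in\mathbb L^{\max(\pi,2)}$, and that it may lose it otherwise. His Question 3.2 asks for function spaces on which this risk is stable as $v$ varies. He gave one such family, built on the warped wavelets of Kerkyacharian and Picard (2004), under a Muckenhoupt condition. Later studies of inhomogeneous data also concern particular smoothness classes. See Gaïffas (2009), Antoniadis, Pensky and Sapatinas (2014), and Schmidt-Hieber and Zamolodtchikov (2024).

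When $v$ is constant and $p=2$, no smoothness is needed. By the theory of Le Cam (1973), Birgé (1983) and Yang and Barron (1999), every class with metric entropy $O(\delta^{-1/s})$ has risk $O(n^{-2\alpha})$. Neykov (2023) gives the exact risk of convex sets in that setting. This theory uses the fact that the loss is dominated by the distance which governs the likelihood. The domination fails for every $p>2$, and for $p=2$ when $v$ is unbounded. For constant $v$ and a uniformly bounded class, the $\mathbb L^2$ result gives only $R_n=O(n^{-2\alpha})$ when $p>2$. The general bounds of Goldenshluger (2009) for $\mathbb L^p$ aggregation, and of Klemelä and Mammen (2010) for inverse problems, involve an additional norm ratio over the net, which entropy does not control.

We ask what entropy alone guarantees, for any $p$ and any $v$. The study has three parts.

In the first part, we consider all classes whose entropy numbers in $\mathbb L^q$ are at most $(\varepsilon_m)$, and we compute their largest minimax risk. If $q>p$ and $\varepsilon_m\le\kappa\,\varepsilon_{2m+1}$, we obtain
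$$\sup_{\mathcal F}R_n(\mathcal F)\asymp\int_0^1\min_{m\ge0}\Big(\frac{\varepsilon_m}{t^{1/q}}+v^*(t)\sqrt{\frac m{nt}}\Big)^p dt,\tag{2}$$
where $v^*$ is the decreasing rearrangement of $v$. The constants depend only on $p,q,\kappa$. Thus each quantile $t$ of the error has its own bias-variance balance, with effective sample size $nt/v^*(t)^2$.

In the second part, we settle the stability question for classes described by their entropy. For $q>p$, the risk is $O(n^{-\alpha p})$ over every class with $\mathbb L^q$ entropy $O(\delta^{-1/s})$ if and only if
$$\int_0^1v^*(t)^{2\alpha p}\,t^{-p/p_*}\,dt<\infty,\qquad p_*=\frac{2s+1}{s+1/q}.\tag{3}$$
For constant $v$ and $q=\infty$, the entropy rate therefore extends beyond $p=2$, to exactly the range $p<2+1/s$. A range of this form was known for special classes, such as $p<3$ for monotone functions (Zhang, 2002). To our knowledge, neither the general statement nor (2) has appeared before. Least squares does not attain this rate in general for any $p>2$.

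In the third part, we prove that one estimator can be close to every convex set containing $f$, among a countable list, at a cost independent of the size of these sets. Given a bound on $\|f\|_\infty$, and for $q>p$, this yields adaptation to $s$ without logarithmic loss. We then describe all maxisets of randomized procedures, in the sense of Cohen, DeVore, Kerkyacharian and Picard (2001).

Formula (2) concerns the worst class of a given entropy. A particular class, such as a Besov ball, may be easier. We make no claim of computational efficiency.

Section 2 introduces the tools. Section 3 proves (2), and Section 4 proves the criterion (3). Section 5 treats adaptation and maxisets, and Section 6 treats regression. Technical lemmas are proved in Section 7.

## 2 Entropy, rearrangement and error sets

Throughout, $1\le p<\infty$ and $p\le q\le\infty$. The letters $c,C$ denote positive constants which may change between lines.

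### 2.1 The observations

Let $\mathbb H$ be the separable Hilbert space with norm $|h|_v=\|h/v\|_2$ and inner product $\langle\cdot,\cdot\rangle_v$. It contains $\mathbb L^\infty$. For $u\in\mathbb H$ we observe
$$Y(u)=\int_0^1\frac uv\,dY=\langle f,u\rangle_v+n^{-1/2}\xi(u),\qquad \xi(u)\sim\mathcal N(0,|u|_v^2).$$
The laws $\mathbb P_f$ are equivalent, and the Kullback divergence between $\mathbb P_f$ and $\mathbb P_g$ is $n|f-g|_v^2/2$.

We use Fano's inequality in the following form. If $N\ge2$ elements of $\mathcal F$ are $\delta$-separated in $\mathbb L^p$ and form a set of diameter at most $d$ in $\mathbb H$, then
$$R_n(\mathcal F)\ge\Big(\frac\delta2\Big)^p\Big(1-\frac{nd^2/2+\ln2}{\ln N}\Big).\tag{4}$$

Only the measure structure of $[0,1]$ matters. All results therefore hold for white noise on $[0,1]^d$, which is isomorphic to $[0,1]$ as a measure space.

### 2.2 Entropy numbers

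**Definition 2.1.** For an integer $m\ge0$, let $e_m(\mathcal F,q)$ be the infimum of the $\delta>0$ such that $2^m$ balls of radius $\delta$ in $\mathbb L^q$ cover $\mathcal F$. A *profile* is a positive nonincreasing sequence $\varepsilon=(\varepsilon_m)_{m\ge0}$ tending to zero. It is *$\kappa$-doubling* if $\varepsilon_m\le\kappa\varepsilon_{2m+1}$ for all $m$. We denote by $\mathfrak C_q(\varepsilon)$ the collection of classes with $e_m(\mathcal F,q)\le\varepsilon_m$ for all $m$.

Metric entropy $O(\delta^{-1/s})$ is equivalent to $e_m=O(m^{-s})$. We call $\varepsilon_m=(m+1)^{-s}$ the *power profile*. It is $2^s$-doubling.

### 2.3 The error set and its rearrangement

**Definition 2.2.** Let $\mathcal K_n$ be the set of bounded functions $h$ which admit, for every $m\ge0$, a decomposition
$$h=h'+h'',\qquad\|h'\|_q\le\varepsilon_m,\qquad|h''|_v^2\le m/n.\tag{5}$$
Put $\rho_n=\sup\{\|h\|_p:h\in\mathcal K_n\}$.

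Taking $m=0$ shows that $\|h\|_q\le\varepsilon_0$ on $\mathcal K_n$.

For a function $h$ on a probability space $(T,\nu)$, write $h^*(t)=\inf\{\lambda\ge0:\nu(|h|>\lambda)\le t\}$. For $0<t<1$ we have $0<v^*(t)<\infty$ and
$$\nu(v>v^*(t))\le t\le\nu(v\ge v^*(t)).\tag{6}$$
Define
$$b_n(t)=\min_{m\ge0}\Big(\varepsilon_mt^{-1/q}+v^*(t)\sqrt{\frac m{nt}}\Big),\qquad\Psi_n=\int_0^1b_n(t)^p\,dt .$$
The function $b_n$ is positive and nonincreasing. The next lemma holds with any probability space $(T,\nu)$ in place of $[0,1]$.

**Lemma 2.1.** Let $D$ be a random function. Assume that for each $m\ge0$ we can write $D=D'+D''$ with $\|D'\|_q\le\varepsilon_m$ almost surely and $\mathbb E|D''|_v^2\le m/n$. Then $\mathbb E\|D\|_p^p\le3\Psi_n$. In particular, $\rho_n^p\le3\Psi_n$.

## 3 Minimax study over classes of given entropy

This section proves two theorems.

**Theorem 3.1.** There are constants $c,C$ depending only on $p$ such that, for every $v$, $n$, $q\ge p$ and every profile $\varepsilon$,
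$$c\,\rho_n^p\le\sup_{\mathcal F\in\mathfrak C_q(\varepsilon)}R_n(\mathcal F)\le C\rho_n^p .$$
For each class, the upper bound is attained by an estimator which does not depend on $p$.

**Theorem 3.2.** Assume that $q>p$ and that $\varepsilon$ is $\kappa$-doubling. There are constants $c,C$ depending only on $p,q,\kappa$ such that, for every $v$ and $n$,
$$c\,\Psi_n\le\sup_{\mathcal F\in\mathfrak C_q(\varepsilon)}R_n(\mathcal F)\le C\,\Psi_n .$$

### 3.1 Proof of Theorem 3.1: upper bound and lower bound

#### 3.1.1 Upper bound

We use a minimum distance estimator, in the tradition of Yatracos (1985), Goldenshluger (2009) and the polyhedral estimates of Juditsky and Nemirovski (2020). Its test functions separate pairs of $\mathbb L^q$ balls at all resolutions at once.

Let $\mathcal F\in\mathfrak C_q(\varepsilon)$. For $m\ge1$ choose $T_m\subset\mathcal F$, with at most $2^m$ elements, such that each element of $\mathcal F$ is within $3\varepsilon_m$ of $T_m$ in $\mathbb L^q$. For $g,g'\in T_m$ consider
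$$S=\{h\in\mathbb H:\|h-(g-g')\|_q\le6\varepsilon_m\}.$$
This set is nonempty and convex, and it is closed in $\mathbb H$ by Fatou's lemma. Let $z$ be its element of least norm. Put $u=z/|z|_v$, with $u=0$ if $z=0$. The projection theorem gives
$$\langle h,u\rangle_v\ge|z|_v\qquad\text{for all }h\in S.\tag{7}$$
Let $U_m$ be the set of these $u$. It has at most $4^m$ elements. Define
$$\Gamma(g)=\sup_{m\ge1}\max_{u\in U_m}\sqrt{\frac nm}\,\big|Y(u)-\langle g,u\rangle_v\big| .$$
Under $\mathbb P_f$, put $\Xi=\Gamma(f)$. A union bound gives, for $x\ge3$,
$$\mathbb P_f(\Xi>x)\le\sum_{m\ge1}2\cdot4^me^{-mx^2/2}\le9e^{-x^2/2}.\tag{8}$$

The map $\Gamma$ is $\sqrt n$-Lipschitz on $\mathbb H$. Fix a sequence in $\mathcal F$ which is dense for $|\cdot|_v$, and let $\hat f$ be its first element with $\Gamma(\hat f)\le\inf_{\mathcal F}\Gamma+1$. This estimator is measurable.

Let $f\in\mathcal F$, $D=\hat f-f$ and $m\ge1$. Choose $g,g'\in T_m$ within $3\varepsilon_m$ of $\hat f$ and $f$ respectively. Then $D$ belongs to the corresponding set $S$. Hence $\|D-z\|_q\le12\varepsilon_m$ and, by (7),
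$$|z|_v\le\langle D,u\rangle_v\le\sqrt{m/n}\,\big(\Gamma(\hat f)+\Gamma(f)\big)\le(2\Xi+1)\sqrt{m/n}.$$
For $m=0$ we have $\|D\|_q\le2\varepsilon_0$. Therefore
$$\hat f-f\in(12+2\Xi)\,\mathcal K_n .\tag{9}$$
The upper bound follows from (8) and (9).

#### 3.1.2 Lower bound

The lower bound follows from the next proposition with $g_0=0$ and $\theta=1$. It turns any element of $\mathcal K_n$ into a cube to which the method of Assouad (1983) applies.

**Proposition 3.1.** Let $h\in\mathcal K_n$. There is a finite class $\mathcal Q\in\mathfrak C_q(\varepsilon)$, whose elements satisfy $|g|\le|h|$, such that for every bounded $g_0$ and every $0<\theta\le1$,
$$R_n(g_0+\theta\mathcal Q)\ge\tfrac14(\theta/8)^p\|h\|_p^p .$$

*Proof.* Take the decomposition (5) with $m=2^{k+2}$, $k\ge0$, and let $A_k=\{|h''|\ge|h'|\}$. We have $|h|\le2|h''|$ on $A_k$ and $|h|\le2|h'|$ outside $A_k$. So
$$|h1_{A_k}|_v^2\le16\cdot2^k/n,\qquad\|h1_{A_k^c}\|_q\le2\varepsilon_{2^{k+2}} .\tag{10}$$
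The measure $h^2v^{-2}dt$ has no atoms. We can thus split $A_k\setminus\bigcup_{j<k}A_j$ into sets $I_i$, $2^k\le i<2^{k+1}$, with $|h1_{I_i}|_v^2\le16/n$. By (10), and since $p\le q$, there is $N$ such that $\sum_{i\le N}\int_{I_i}|h|^p\ge\|h\|_p^p/2$. Let $\mathcal Q$ consist of the functions
$$g_\omega=\frac14\sum_{i\le N}\omega_i\,h1_{I_i},\qquad\omega\in\{0,1\}^N .$$

We first check the entropy. Fixing the first $m$ coordinates of $\omega$ gives
$$e_m(\mathcal Q,q)\le\tfrac14\big\|h1_{\bigcup_{i>m}I_i}\big\|_q .$$
For $m=0$ this is at most $\varepsilon_0$. For $m\ge1$ choose $k\ge0$ with $2^{k+1}\le m+1<2^{k+2}$. The sets $I_i$ with $i>m$ are disjoint from $A_k$, so (10) gives $e_m(\mathcal Q,q)\le\varepsilon_{2^{k+2}}\le\varepsilon_m$.

Now put $f_\omega=g_0+\theta g_\omega$, and let $\omega,\omega'$ differ only in coordinate $i$. The Kullback divergence of the two laws is at most $1/2$. By Pinsker's inequality, $\int\min(d\mathbb P_{f_\omega},d\mathbb P_{f_{\omega'}})\ge1/2$. Moreover, every estimator satisfies
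$$\int_{I_i}|\hat f-f_\omega|^p+\int_{I_i}|\hat f-f_{\omega'}|^p\ge2(\theta/8)^p\int_{I_i}|h|^p .$$
Under the uniform prior on $\omega$, the expected loss on $I_i$ is therefore at least $\frac12(\theta/8)^p\int_{I_i}|h|^p$. Summing over $i\le N$ proves the proposition, and Theorem 3.1. $\square$

### 3.2 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1 and Lemma 2.1. The lower bound follows from Theorem 3.1 and the next proposition, on letting $N\to\infty$.

**Proposition 3.2.** Under the assumptions of Theorem 3.2, for every $N\ge1$ there is $h\in\mathcal K_n$ such that
$$\|h\|_p^p\ge c\int_{2^{-N}}^1b_n(t)^p\,dt,\qquad\|h\|_\infty\le b_n(2^{-N}),$$
where $c$ depends only on $p,q,\kappa$.

We need a selection lemma.

**Lemma 3.1.** Let $y_1,\dots,y_N>0$ and $\eta>0$. There is a set $\Lambda\subset\{1,\dots,N\}$ such that $\sum_{j\le N}y_j^p\le C(p,\eta)\sum_{j\in\Lambda}y_j^p$, and $y_k\le2^{\eta|j-k|}y_j$ for all $j\in\Lambda$ and $k\le N$.

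*Proof of Proposition 3.2.* By (6), we can choose disjoint sets $E_N,E_{N-1},\dots,E_1$, in this order, such that $E_j$ has measure $2^{-j-1}$ and $v\ge v^*(2^{-j})$ on $E_j$. Put $\gamma=1/p-1/q>0$ and
$$\lambda_j=b_n(2^{-j}),\qquad h_j=\lambda_j1_{E_j},\qquad y_j=2^{-j/p}\lambda_j,\qquad a_j=2^{-j/q}\lambda_j=2^{\gamma j}y_j .$$
Then $\|h_j\|_p^p=y_j^p/2$ and $\|h_j\|_q\le a_j\le\varepsilon_0$. Since $b_n$ is nonincreasing, $\int_{2^{-N}}^1b_n^p\le\sum_{j\le N}y_j^p$.

Let $m_j\ge1$ be the least integer with $\varepsilon_{m_j}\le a_j/2$. Taking $m=m_j$ in the definition of $b_n$ gives $\lambda_j\le\lambda_j/2+v^*(2^{-j})\sqrt{2^jm_j/n}$. Hence
$$|h_j|_v^2\le2m_j/n.\tag{11}$$

Apply Lemma 3.1 with $\eta=\gamma/2$ and set $h=\sum_{j\in\Lambda}h_j$. This function satisfies both stated inequalities. It remains to prove that $ch\in\mathcal K_n$ for a suitable $c\le1$. The lemma gives
$$a_j\ge2^{\gamma(j-k)/2}a_k\qquad\text{for }k<j\text{ in }\Lambda.\tag{12}$$

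Fix $m\ge0$. Let $h'$ be the sum of the $h_j$ with $j\in\Lambda$ and $m_j>m$, and let $h''=h-h'$. If $m_j>m$, then $a_j<2\varepsilon_m$. So (12) yields $\|h'\|_q\le C\varepsilon_m$.

Next, if $2^k\le m_j<2^{k+1}$, then
$$\varepsilon_{2^{k+1}-1}\le a_j/2<\varepsilon_{2^k-1}\le\kappa\,\varepsilon_{2^{k+1}-1}.$$
By (12), for each $k$ this holds for at most $1+2\gamma^{-1}\log_2\kappa$ indices $j\in\Lambda$. The supports are disjoint, so (11) gives
$$n|h''|_v^2\le2\sum_{j\in\Lambda,\ m_j\le m}m_j\le Cm .$$
This is (5) up to a constant. $\square$

### 3.3 The power profile and examples

For $A,B>0$,
$$2^{-s}\min(A,A^{1-2\alpha}B^{2\alpha})\le\min_{m\ge0}\big(A(m+1)^{-s}+B\sqrt m\big)\le2\min(A,A^{1-2\alpha}B^{2\alpha}).\tag{13}$$
Indeed, let $x=(A/B)^{2/(2s+1)}$, so that $Ax^{-s}=B\sqrt x=A^{1-2\alpha}B^{2\alpha}$. For the upper bound take $m=0$ or $m=\lfloor x\rfloor$. For the lower bound, note that either $m\ge x$ or $m+1\le2\max(1,x)$.

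For the power profile we therefore have
$$\Psi_n\asymp\int_0^1\min\big(t^{-1/q},\ n^{-\alpha}v^*(t)^{2\alpha}t^{-1/p_*}\big)^p\,dt.\tag{14}$$

**Example 3.1.** Take $q=\infty$ and $v(t)=t^{-\sigma/2}$ with $\sigma\ge0$, as in Chesneau (2005). Formula (14) gives the following orders as $n\to\infty$.

| Condition | Largest minimax risk |
|---|---|
| $p(1+\sigma)<2+1/s$ | $n^{-\alpha p}$ |
| $p(1+\sigma)=2+1/s$ | $n^{-\alpha p}\ln n$ |
| $p(1+\sigma)>2+1/s$ | $n^{-1/(1+\sigma)}$ |

**Example 3.2.** Least squares cannot replace the estimator of Section 3.1.1. We adapt a cone example of Birgé (2006). Let $v=1$, $m=\lceil n^{1/(2s+1)}\rceil$ and $A=[0,m/(8n)]$. Divide $[1/2,1]$ into equal intervals $I_1,\dots,I_m$, and consider the convex class
$$\mathcal F_n=\Big\{a1_A+\sqrt{2m/n}\sum_{i\le m}u_i1_{I_i}:\ |u_i|\le a\le1\Big\}.$$
Rounding the coefficients gives, uniformly in $n$,
$$e_k(\mathcal F_n,\infty)\le2^{-\lfloor k/2\rfloor}+Cm^{-s}2^{-\lfloor k/(2m)\rfloor}\le C(k+1)^{-s}.$$
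Under $f=0$ the log-likelihood is
$$a\xi_0\sqrt{m/8}-a^2m/16+\sum_{i\le m}(u_i\xi_i-u_i^2/2),$$
with independent standard normal $\xi_i$. Its maximum over $u$ is concave in $a$. The derivative at $a=1$ is $\xi_0\sqrt{m/8}-m/8+\sum_{i=1}^m(|\xi_i|-1)_+$.

Since $\mathbb E(|\xi_1|-1)_+>1/8$, least squares selects $a=1$ with probability tending to one. Its risk is then at least $cm/n\ge cn^{-2\alpha}$. For every $p>2$, this exceeds the order in the table by a power of $n$.

## 4 When is the usual rate preserved?

**Question 4.1.** For which $v$ does entropy $O(\delta^{-1/s})$ guarantee a risk $O(n^{-\alpha p})$?

We say that *condition* (S) holds in either of the following cases:

- $q>p$ and the integral in (3) is finite;
- $q=p\le2$ and $v\in\mathbb L^{2p/(2-p)}$, the exponent being $\infty$ for $p=2$.

The first case forces $p<p_*$, because $v^*$ is bounded below near zero.

**Theorem 4.1.** Let $s>0$ and $q\ge p$. If (S) holds, every class with $e_m(\mathcal F,q)=O(m^{-s})$ satisfies $R_n(\mathcal F)=O(n^{-\alpha p})$. If (S) fails, there is a uniformly bounded class, independent of $n$, such that $e_m(\mathcal F,q)\le(m+1)^{-s}$ and
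$$\limsup_{n\to\infty} n^{\alpha p}R_n(\mathcal F)=\infty .$$

**Corollary 4.1.** Assume (S), $q\ge2$ and $1/v\in\mathbb L^{2q/(q-2)}$. For $q=\infty$ the last assumption is just $1/v\in\mathbb L^2$. If $e_m(\mathcal F,p)\asymp e_m(\mathcal F,q)\asymp m^{-s}$, then $R_n(\mathcal F)\asymp n^{-\alpha p}$.

### 4.1 Proof of Theorem 4.1: upper bound and lower bound

In this proof $\mathcal K_n$ and $\rho_n$ refer to the power profile.

#### 4.1.1 Upper bound

Multiplying a profile by $L\ge1$ multiplies $\rho_n$ by at most $L$. By Theorem 3.1, it suffices to show that $\rho_n=O(n^{-\alpha})$. For $q>p$ this follows from Lemma 2.1 and (14). For $q=p\le2$, Hölder's inequality and (5) give
$$\rho_n\le\min_{m\ge0}\big((m+1)^{-s}+\|v\|_{2p/(2-p)}\sqrt{m/n}\big),$$
and (13) concludes.

#### 4.1.2 Lower bound

Assume that (S) fails. We claim that for every $A>0$ and all large $n$,
$$\text{there is }h\in\mathcal K_n\text{ with }\|h\|_\infty\le1\text{ and }\|h\|_p\ge An^{-\alpha}.\tag{15}$$

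Suppose first that $q>p$. For fixed $N$ and large $n$, (13) gives $b_n(t)\asymp n^{-\alpha}v^*(t)^{2\alpha}t^{-1/p_*}$ on $[2^{-N},1)$, with constants independent of $N$. The integral (3) diverges, so Proposition 3.2 with $N$ large proves (15).

Suppose now that $q=p$. The ratio $\|g\|_p/|g|_v$ is then unbounded over nonzero bounded $g$. For $p\le2$ this follows from the converse of Hölder's inequality and truncation. For $p>2$, take indicators of small sets on which $v$ is bounded below. Given such a $g$, put
$$x=\big(n|g|_v^2/\|g\|_p^2\big)^{1/(2s+1)},\qquad h=(2x)^{-s}g/\|g\|_p .$$
For large $n$ we have $x\ge1$ and $\|h\|_\infty\le1$. Since $n|h|_v^2\le x$, condition (5) holds with $h''=h$ when $m\ge x$. It holds with $h'=h$ when $m<x$. Finally, $\|h\|_p=2^{-s}(\|g\|_p/|g|_v)^{2\alpha}n^{-\alpha}$. This proves (15).

Put $\theta_i=2^{-i(s+1)}$ for $i\ge1$. Apply (15) with $A=i/\theta_i$ along an increasing sequence $n_i$. Let $\mathcal Q_i$ be the classes given by Proposition 3.1. For every bounded $g_0$,
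$$R_{n_i}(g_0+\theta_i\mathcal Q_i)\ge\tfrac14(i/8)^p\,n_i^{-\alpha p}.\tag{16}$$
Define
$$\mathcal F^\sharp=\Big\{\sum_{i\ge1}\theta_ig_i:\ g_i\in\mathcal Q_i\Big\}.\tag{17}$$
These series converge uniformly and are bounded by one.

To cover $\mathcal F^\sharp$, use $2^{m_i}$ balls for $\mathcal Q_i$, where $m_i=\lfloor m2^{-i}\rfloor$. When $m_i=0$, use the unit ball centered at zero. Since $\sum_im_i\le m$ and $m_i+1\ge(m+1)2^{-i}$,
$$e_m(\mathcal F^\sharp,q)\le\sum_i\theta_i2^{is}(m+1)^{-s}=(m+1)^{-s}.$$
The class $\mathcal F^\sharp$ contains a translate of each $\theta_i\mathcal Q_i$, so (16) finishes the proof. $\square$

### 4.2 Proof of Corollary 4.1 and examples

Only the lower bound remains, and the argument is classical (Yang and Barron, 1999). Hölder's inequality gives $|h|_v\le C\|h\|_q$. With $m=\lceil n^{1/(2s+1)}\rceil$, the class is thus a union of $2^m$ sets whose diameter $d$ in $\mathbb H$ satisfies $nd^2\le Cm$.

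For an integer $k\ge2$, the class contains $2^{km}$ points separated by $e_{km}(\mathcal F,p)/2$ in $\mathbb L^p$. One of the sets contains $2^{(k-1)m}$ of them. For $k$ large and fixed, (4) gives $R_n(\mathcal F)\ge cm^{-sp}$. $\square$

**Example 4.1 (compositions).** Consider the functions $g\circ h$. Here $h:[0,1]^d\to[0,1]$ ranges over a Hölder ball of smoothness $\beta$, and $g:[0,1]\to\mathbb R$ over a Hölder ball of smoothness $\beta'\ge1$. Take both radii large, and put $s=\min(\beta',\beta/d)$.

A Hölder ball of smoothness $\beta$ on $[0,1]^d$ has entropy numbers of order $m^{-\beta/d}$ in every $\mathbb L^q$. Composing nets gives $e_m(\mathcal F,\infty)\le Cm^{-s}$. The choices $g(y)=y$ and $h(x)=x_1$ give $e_m(\mathcal F,1)\ge cm^{-s}$. Hence $R_n\asymp n^{-\alpha p}$ whenever (3) holds with $q=\infty$. For constant $v$ this covers all $p<2+1/s$. Classes of this kind were studied by Schmidt-Hieber (2020) under $\mathbb L^2$ loss, and by Juditsky, Lepski and Tsybakov (2009) under sup-norm loss.

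**Example 4.2 (convex functions).** Let $v=1$, and let $\mathcal F$ consist of the convex functions on $[0,1]^d$ bounded by one. Guntuboyina and Sen (2013) proved that $e_m(\mathcal F,q)\asymp m^{-2/d}$ for each $1\le q<\infty$. Taking $q$ large in Corollary 4.1 gives
$$R_n(\mathcal F)\asymp n^{-2p/(d+4)}\qquad\text{for }p<2+d/2 .$$
For $p>2+d/2$, (14) gives $R_n\le Cn^{-(q-p)/(q-2)}$ for every finite $q>p$. The two hypotheses $0$ and $(1-nx_1)_+$ give $R_n\ge c/n$. So $R_n=n^{-1+o(1)}$ in that range, and this class changes regime exactly at $p=2+1/s$.

## 5 Adaptive procedure and maxisets

### 5.1 Estimation near many convex sets

Fix $M>0$ and let $\mathbb B=\{f:\|f\|_\infty\le M\}$. This is a closed bounded convex subset of $\mathbb H$. We write $d_v$ for the distance in $\mathbb H$.

**Theorem 5.1.** Let $(S_i)$ be countably many nonempty convex subsets of $\mathbb B$, and let $\sum_ie^{-\Delta_i}\le1$. There is an estimator $\tilde f$ with values in $\mathbb B$ such that
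$$\mathbb E_f\,d_v(\tilde f,S_i)^2\le\frac{2\Delta_i}n\qquad\text{for all }i\text{ and all }f\in S_i .$$

For singletons this is the bound of the progressive mixture rule (Yang and Barron, 1999; Catoni, 2004). Here the sets may be infinite dimensional, and their size plays no role. The proof uses duality and is not constructive. Bousquet, Kane and Moran (2019) use duality for a related purpose in density estimation.

*Proof.* The $\mathbb B$-valued estimators form a weakly compact convex subset of $\mathbb L^2(\mathbb P_0;\mathbb H)$. Each map $\tilde f\mapsto\mathbb E_fd_v(\tilde f,S_i)^2$ is convex and norm continuous on this set, hence weakly lower semicontinuous. By the minimax theorem of Fan (1953), it suffices to prove the following. For every finitely supported random pair $(\tau,F)$ with $F\in S_\tau$, some estimator satisfies
$$\mathbb E\,d_v(\tilde f,S_\tau)^2\le2\,\mathbb E\Delta_\tau/n.\tag{18}$$

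Let $V\subset\mathbb H$ be spanned by the values of $F$. Let $B$ be an independent standard Brownian motion in $V$, and put $Z_t=tF+B_t$. We may identify $Z_n$ with the statistic $n\sum_kY(u_k)u_k$, where $(u_k)$ is an orthonormal basis of $V$.

Guo, Shamai and Verdú (2005) proved the following identity for the mutual information:
$$I(F;Z_n)=\frac12\int_0^n\mathbb E\,|F-\mathbb E(F\mid Z_t)|_v^2\,dt .$$
Apply it also conditionally on $\tau$ and subtract. Since $\tau$ and $Z_n$ are independent given $F$, Pythagoras' theorem gives
$$\int_0^n\mathbb E\,|\mathbb E(F\mid\tau,Z_t)-\mathbb E(F\mid Z_t)|_v^2\,dt=2I(\tau;Z_n)\le2\,\mathbb E\Delta_\tau .$$
The last inequality holds because the Shannon entropy of $\tau$ is at most $\mathbb E\Delta_\tau$.

By convexity, $\mathbb E(F\mid\tau,Z_t)\in S_\tau$. Jensen's inequality then shows that $U=n^{-1}\int_0^n\mathbb E(F\mid Z_t)\,dt$ satisfies (18). The bridge $(Z_t-tZ_n/n)_{t\le n}$ is independent of $(\tau,F,Z_n)$. So $\tilde f=\mathbb E(U\mid Z_n)$ equals $\mathbb E(U\mid\tau,F,Z_n)$, and it satisfies (18) by Jensen's inequality again. $\square$

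### 5.2 Adaptation without a logarithm

Fix any sequence $(g_j)_{j\ge1}$ of bounded functions, and define
$$\mathcal A_q(s,L)=\Big\{f\in\mathbb B:\ \min_{j\le2^m}\|f-g_j\|_q\le L(m+1)^{-s}\text{ for all }m\ge0\Big\}.$$
Given countably many subclasses of $\mathbb B$ with entropy numbers $O(m^{-s_i})$, one sequence $(g_j)$ places each of them in a set $\mathcal A_q(s_i,L_i)$. To see this, list the nets of the $i$th class in order of size, and put the $k$th term of the list in position $2^{i-1}(2k-1)$.

**Theorem 5.2.** There is an estimator $\tilde f$, depending only on $(g_j)$, $M$, $v$ and $n$, with the following property. For all $s,L>0$, all $q$ rational or infinite, and all $1\le p<q$,
$$\sup_{f\in\mathcal A_q(s,L)}\mathbb E_f\|\tilde f-f\|_p^p\le C\,\Psi_n .$$
Here $\Psi_n$ refers to the power profile, and $C$ depends only on $s,L,M,p,q$. Under (3), the bound is $O(n^{-\alpha p})$.

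*Proof.* Enumerate the allowed exponents as $q_1,q_2,\dots$. Apply Theorem 5.1 to the nonempty sets among
$$S_{i,j,l}=\{f\in\mathbb B:\|f-g_j\|_{q_i}\le2^l\},\qquad i,j\ge1,\ l\in\mathbb Z,$$
with $\Delta_{i,j,l}=2\ln\big((i+1)(j+1)(|l|+2)\big)$.

Let $q=q_i$, $f\in\mathcal A_q(s,L)$ and $m\ge1$. Choose $l$ with $2^{l-1}<L(m+1)^{-s}\le2^l$. Then $f\in S_{i,j,l}$ for some $j\le2^m$, and $\Delta_{i,j,l}\le Cm$. Let $\Pi$ be the projection of $\mathbb H$ onto this closed convex set. We have
$$\|\Pi\tilde f-f\|_q\le4L(m+1)^{-s},\qquad\mathbb E_f|\tilde f-\Pi\tilde f|_v^2\le Cm/n .$$
For $m=0$ we use $\|\tilde f-f\|_q\le2M$. Lemma 2.1, applied to $(\tilde f-f)/C$, concludes. $\square$

### 5.3 Which sets are maxisets?

Let $r_n\to0$ with $\inf_n\sqrt n\,r_n>0$. A *procedure* is a sequence $(\hat f_n)$ of estimators, which may be randomized. Its *maxiset* is
$$\Big\{f\in\mathbb L^\infty:\ \sup_nr_n^{-p}\,\mathbb E_f\|\hat f_n-f\|_p^p<\infty\Big\}.$$

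**Theorem 5.3.** A nonempty set is the maxiset of some procedure if and only if it is a countable union of classes $\mathcal F_j$, each uniformly bounded, compact in $\mathbb L^p$, and such that $R_n(\mathcal F_j)=O(r_n^p)$.

In particular, a countable union of maxisets for the same rate is a maxiset.

*Proof.* On uniformly bounded sets, $\mathbb L^p$ convergence implies convergence in $\mathbb H$, by dominated convergence. It therefore implies convergence of the laws in total variation.

*Necessity.* The maxiset is the union of the sets
$$\mathcal F_j=\Big\{f:\ \|f\|_\infty\le j,\ \ \mathbb E_f\|\hat f_n-f\|_p^p\le j\,r_n^p\text{ for all }n\Big\}.$$
For each $A$, the map $f\mapsto\mathbb E_f\min(A,\|\hat f_n-f\|_p^p)$ is $\mathbb L^p$ continuous on $\{\|f\|_\infty\le j\}$. Hence $\mathcal F_j$ is closed. It is also bounded in $\mathbb H$. If it contained an infinite $\delta$-separated set, (4) would give $R_n(\mathcal F_j)\ge(\delta/2)^p$ for all $n$, which is impossible. So $\mathcal F_j$ is compact.

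*Sufficiency.* We select the first class compatible with the data, a device used for testing by Dembo and Peres (1994). By repeating classes, we may assume that $\mathcal F_j$ is bounded by $Cj$. Choose estimators $\hat f_{j,n}$, also bounded by $Cj$, with risk at most $C_jr_n^p$ on $\mathcal F_j$.

Let $(u_i)$ be an orthonormal basis of $\mathbb H$. Accept the index $j$ if
$$\inf_{g\in\mathcal F_j}\max_{i\le n}|Y(u_i)-\langle g,u_i\rangle_v|\le n^{-1/4}.$$
Let $\hat\jmath$ be the least accepted index not exceeding $n$, with $\hat\jmath=n$ if there is none. With an independent symmetric sign $\zeta$, set
$$\hat f_n=\hat f_{\hat\jmath,n}+\zeta\,\hat\jmath\,r_n .$$

The event $\Omega_n=\{\max_{i\le n}|\xi(u_i)|\le n^{1/4}\}$ has probability at least $1-2ne^{-\sqrt n/2}$. On $\Omega_n$, every $j$ with $f\in\mathcal F_j$ is accepted. If $f\notin\mathcal F_j$, then $j$ is rejected on $\Omega_n$ for all large $n$. Otherwise, along a subsequence, there would be $g_n\in\mathcal F_j$ with $\max_{i\le n}|\langle g_n-f,u_i\rangle_v|\le3n^{-1/4}$, and compactness would give $f\in\mathcal F_j$.

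Suppose that $f$ lies in the union, and let $j_0$ be the least index with $f\in\mathcal F_{j_0}$. For large $n$ we have $\hat\jmath=j_0$ on $\Omega_n$. Outside $\Omega_n$ the loss is $O(n^p)$. So the risk is $O(r_n^p)$.

Suppose that $f$ lies outside the union. Then $\hat\jmath\to\infty$ in probability. Averaging over $\zeta$ shows that the risk is at least $r_n^p\,\mathbb E_f\hat\jmath^{\,p}$. So $f$ is not in the maxiset. $\square$

The criterion of Section 4 is unchanged if uniformity in $f$ is dropped.

**Corollary 5.1.** Let $r_n=n^{-\alpha}$ and $q\ge p$. If (S) holds, every countable union of uniformly bounded, $\mathbb L^q$-closed classes with $e_m(\cdot,q)=O(m^{-s})$ is a maxiset. If (S) fails, the class $\mathcal F^\sharp$ of (17) is contained in no maxiset.

*Proof.* The classes of the first statement are compact in $\mathbb L^q$, hence in $\mathbb L^p$. Theorems 4.1 and 5.3 apply.

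For the second statement, suppose that $\mathcal F^\sharp\subset\bigcup_j\mathcal F_j$, with $\mathcal F_j$ as in Theorem 5.3. The sum in (17) is a continuous map on the compact space $\prod_i\mathcal Q_i$. By Baire's theorem, the preimage of some $\mathcal F_j$ contains a cylinder. Then $\mathcal F_j$ contains a translate of $\theta_i\mathcal Q_i$ for all large $i$. This contradicts (16). $\square$

## 6 Regression with unknown design

Consider now the observations
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n .$$
The $X_i$ are independent with unknown law $\mu$ on a measurable space $T$. The $\xi_i$ are independent standard normal variables, independent of the design. The loss is measured under a probability $\nu$ such that $d\mu=v^{-2}d\nu$, with $0<v<\infty$. We compute $\Psi_n$ with $q=\infty$ and with the rearrangement of $v$ under $\nu$.

**Theorem 6.1.** Let $\mathcal F$ be a class of bounded measurable functions whose entropy numbers in the uniform norm are bounded by a profile $\varepsilon$. There is an estimator, independent of $\mu$, $\nu$ and $p$, such that
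$$\sup_{f\in\mathcal F}\mathbb E_f\int|\hat f-f|^pd\nu\le C(p,\varepsilon_0)\,\Psi_n .$$
If $\nu$ is Lebesgue measure on $[0,1]$ and $\varepsilon$ is $\kappa$-doubling, some such class has minimax risk at least $c(p,\kappa)\Psi_n$.

For $\nu=\mu$ and entropy numbers $O(m^{-s})$, the risk is thus $O(n^{-\alpha p})$ for all $p<2+1/s$, uniformly over designs.

*Proof.* Take uniform nets $T_m$ as in Section 3.1.1. Let $\mathcal Z_m$ consist of the functions
$$z=\operatorname{sign}(g-g')\,\big(|g-g'|-6\varepsilon_m\big)_+,\qquad g,g'\in T_m .$$
With the convention $0/0=0$, put
$$\Gamma(g)=\sup_{m\ge1}\max_{z\in\mathcal Z_m}\frac{\big|\sum_iz(X_i)(Y_i-g(X_i))\big|}{\big(m\sum_iz(X_i)^2\big)^{1/2}} .$$
Let $\hat f$ minimize $\Gamma$ to within one over a countable uniformly dense subset of $\mathcal F$. Given the design, $\Xi=\Gamma(f)$ satisfies (8).

Fix $m\ge1$, and let $\hat z\in\mathcal Z_m$ correspond to the net points nearest to $\hat f$ and $f$. The error $D=\hat f-f$ satisfies $|D-\hat z|\le12\varepsilon_m$ and $D\hat z\ge\hat z^2$ everywhere. The second inequality and the definition of $\hat f$ give
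$$\sum_i\hat z(X_i)^2\le(2\Xi+1)^2m .$$

Every $z\in\mathcal Z_m$ satisfies $z^2\le B$, where $B=4\varepsilon_0^2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable
$$V_z=\frac n2\int z^2d\mu-\sum_iz(X_i)^2$$
satisfies $\mathbb Ee^{V_z/B}\le1$. Hence $\mathbb E\max_{z\in\mathcal Z_m}V_z\le Bm\ln4$, and so $\mathbb E\int\hat z^2d\mu\le Cm/n$. For $m=0$ we have $|D|\le2\varepsilon_0$. Lemma 2.1 gives the upper bound.

For the lower bound, the Kullback divergence is again $n|f-g|_v^2/2$. Propositions 3.1 and 3.2 therefore apply unchanged. The finite class they provide can be modified on a null set so that its entropy bounds hold in the uniform norm. $\square$

## 7 Appendix: proofs of technical lemmas

*Proof of Lemma 2.1.* View $D$ as a function on the product of the underlying probability space with $(T,\nu)$. Fix $0<t<1/3$ and $m\ge0$. By Markov's inequality and (6), each of the three sets
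$$\{|D'|>\varepsilon_mt^{-1/q}\},\qquad\{|D''|/v>\sqrt{m/(nt)}\},\qquad\{v>v^*(t)\}$$
has product measure at most $t$. Outside their union, $|D|\le\varepsilon_mt^{-1/q}+v^*(t)\sqrt{m/(nt)}$. Minimizing over $m$ gives $D^*(3t)\le b_n(t)$, where $D^*$ is the rearrangement on the product space. Therefore
$$\mathbb E\|D\|_p^p=3\int_0^{1/3}D^*(3t)^p\,dt\le3\Psi_n .\qquad\square$$

*Proof of Lemma 3.1.* For $i\le N$, let $j(i)$ maximize $y_j2^{-\eta|i-j|}$ over $j\le N$. Let $\Lambda$ be the set of these maximizers. Since $y_i\le2^{-\eta|i-j(i)|}y_{j(i)}$,
$$\sum_{i\le N}y_i^p\le\sum_{j\in\Lambda}y_j^p\sum_{l\in\mathbb Z}2^{-\eta p|l|}.$$
If $j=j(i)$ and $k\le N$, then $y_k\le2^{\eta(|i-k|-|i-j|)}y_j\le2^{\eta|j-k|}y_j$. $\square$
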